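# Capacity-Achieving Codes Do Not Sense Equally Well: Bilinear Erasure Channels with a Rate-Limited Helper

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communication with a rate-limited state helper, the helper knows the channel code but not the transmitted codeword. We ask whether the rate it needs depends on which capacity-achieving code is used, and answer this for a family of channels over $\mathbb F_q$. The input is an $m\times m$ matrix $X$ that reaches the receiver with probability $c$. The echo $XA+B$ is lost with probability $p$. In almost every slot, the sender must output one valid input–echo pair of the state $(A,B)$. Let $L=m\log q$. At capacity, every scheme needs a helper rate of at least $\min\{2p+c,1\}L-1$ bits. For square $q$, codes built from algebraic curves come within $4L/(\sqrt q-1)+1$ bits of this bound. If $cm>1$, almost all random and random linear codes need at least $L-\log(4e/p)$ bits, however the helper is designed, while $L$ bits suffice for every code. Within this family, two capacity-achieving codes that differ only by a relabeling of symbols can need helper rates in an arbitrarily large ratio. For $m=1$, we determine the whole capacity-compression-distortion region to within an absolute constant number of bits.

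**Index Terms:** Integrated sensing and communication, rate-limited helper, structured codes, algebraic-geometry codes, Schur product.

## I. INTRODUCTION

The empirical distributions of good channel codes approach capacity-achieving input distributions [2]. In the basic model of integrated sensing and communication (ISAC) with i.i.d. states, the best estimator works symbol by symbol, so the distortion depends on a code only through its average input distribution [3], [4]. Hence, when the optimal input is unique, all capacity-achieving codes sense equally well.

Chen, Boche, Oechtering and Skoglund [1] added a helper that sees the state sequence and describes it to the sender at a limited rate. Related models are channels with rate-limited state information [5] and source coding with controlled side information [6]. The scheme of [1] draws the channel code at random and treats the codeword and its echo as Wyner–Ziv side information [7]. Matching outer bounds are given there in special cases where the helper learns the message.

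A helper that does not learn the message still knows the codebook. Its description has to work only for the codewords, which form an exponentially small part of the input space. This raises the question of this paper: *are some capacity-achieving codes easier to help than others, and if so, which are the easiest?*

We study channels with an erasure link to the receiver and a bilinear echo over a finite field. The sensing task is to name one valid input–echo pair in each slot. For this family we prove three results.

1. The least helper rate at capacity is determined up to a relative error that vanishes for large fields, and codes built from algebraic curves attain it to this accuracy.
2. For large enough input matrices, random and random linear codes are the hardest codes to help, up to an additive term depending only on the echo erasure probability. This holds against arbitrary helpers tailored to the realized codebook.
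3. For scalar inputs, the whole tradeoff region is determined to within a constant number of bits.

Gains from algebraic structure go back to Körner and Marton [8], where random linear codes suffice. Malak [9] extended their method to bilinear functions by letterwise preprocessing. Closest to our channel is Zamir's observation [10] that sum-product problems with i.i.d. multipliers resist structured coding. In ISAC the multiplier is a codeword and can be designed. Linearity then turns out to be insufficient, and the useful property is a small componentwise product with a second code. The helper's task also resembles computation broadcast [11], with one user per message and erasure pattern.

Several tools are borrowed. Small products of algebraic-geometry codes are classical in decoding [12] and secret sharing [13]. Our first converse is an entropic counterpart of the Kneser-type bound for products of linear codes [14]. It uses the area formula [15] and a conditionally independent copy, as in [16]. Our second converse combines the density-restoring partition of [17] with a collision estimate like that of Shany and Zamir [18].

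Section II gives the model and results, and Section III gives examples and applications. Sections IV and V contain the direct and converse proofs. Section VI treats the random ensembles.

## II. MODELS AND RESULTS

Logarithms are to base 2, $H_b$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. For $I\subseteq[1:n]$, $x_I$ is the restriction of $x^n$ to $I$, and $\mathcal C_I$ is the projection of a code onto $I$. The number of nonzero components of $a^n$ is $\mathrm{wt}(a^n)$. A Bernoulli($t$) subset contains each element independently with probability $t$, independently of the message and the state. For linear codes, $\mathcal A*\mathcal U$ is the span of the componentwise products $x*u$ with $x\in\mathcal A$ and $u\in\mathcal U$.

### A. Models

Fix a prime power $q$, an integer $m\ge1$ and $p,c\in(0,1)$. Put $Q=q^m$ and $L=\log Q$.

The states $S_i=(A_i,B_i)$ are i.i.d. and uniform on $\mathbb F_q^m\times\mathbb F_q^m$. The input alphabet is $\mathcal X=\mathbb F_q^{m\times m}$, and the clean echo is
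$$G_i=X_iA_i+B_i .$$
The receiver observes $Y_i=X_i$ with probability $c$, and an erasure otherwise. The sender observes $Z_i=G_i$ with probability $1-p$, and an erasure otherwise. All erasures are independent. The capacity is $C=cmL$.

An estimate is a pair $(\xi,\eta)\in\mathcal X\times\mathbb F_q^m$, with distortion
$$d\big((a,b),(\xi,\eta)\big)=\mathbb I\{\eta\ne\xi a+b\}.$$
For $m=1$ this is a stylized chirp radar. The state is a point in the delay–Doppler plane, and a chirp of slope $X$ reveals a line through it. The sender wants some line through the target in every slot.

**Definition 1.** A scheme of length $n$ consists of

- a uniform message $M$ independent of $S^n$,
- a helper index $J=f_1(S^n)$,
- an encoder $X^n=f(M,J)$,
- a decoder that guesses $M$ from $Y^n$, and
- an estimator $\hat S^n=h(M,J,Z^n)$.

A triple $(R,R_f,D)$ is achievable if some sequence of schemes has vanishing error probability and, asymptotically, message rate at least $R$, helper rate at most $R_f$ and expected average distortion at most $D$. The infimum of such $R_f$ is $R_f^*(R,D)$.

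This is the model of [1] with a rate-unlimited feedback helper and an asymptotic distortion constraint. As in [1], the input does not adapt to echoes within the block.

**Definition 2.** Let $\mathcal C=(\mathcal C_n)$ be a sequence of ordinary channel codes, so that $X^n$ depends only on $M$. Then $R_f(\mathcal C,D)$ is the infimum of the helper rates that achieve distortion $D$ with these codes, over all helpers and estimators. The sequence is *capacity-achieving* if its rate tends to $C$ and its error probability tends to zero.

Distortion $p$ needs no helper, because the sender can output $(X_i,Z_i)$ whenever the echo arrives. We therefore assume $0\le D\le p$ and write
$$\theta=1-D/p,\qquad \mu=\min\{2p+c,1\},\qquad \kappa=\mu-p .$$
The helper can always send $B_i$ in a fraction $\theta$ of the slots, where the sender then outputs $(0,B_i)$. Hence every code satisfies
$$R_f(\mathcal C,D)\le\theta L. \tag{1}$$

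### B. Main Results

Let $N_q(g)$ be the largest number of rational points on a smooth, projective, absolutely irreducible curve of genus $g$ over $\mathbb F_q$. Put $\gamma_q=\liminf_{g\to\infty}g/N_q(g)$. We use two known facts [19, Ch. 7]:

- $\gamma_q=1/(\sqrt q-1)$ for square $q$ (Ihara, Tsfasman–Vlăduţ–Zink, Drinfeld–Vlăduţ).
- $\gamma_q\log q$ is bounded by an absolute constant (Serre).

**Theorem 1.** The least helper rate at capacity satisfies
$$R_f^*(C,D)\ge\theta\mu L-2,$$
and for $D=0$ the constant 2 can be replaced by $\log q/(q-1)$. Moreover, there is a capacity-achieving sequence $\mathcal C^{\rm AG}$ of $\mathbb F_q$-linear codes such that, for all $D\in[0,p]$,
$$R_f(\mathcal C^{\rm AG},D)\le\theta(\mu+4\gamma_q)L .$$

*Sketch of the achievability:* Take $m=1$ and $D=0$. To fill in $pn$ erasures, the sender needs the parity checks $\langle u,G^n\rangle$ for $u$ in a code $\mathcal U$ of dimension about $pn$. If all codewords lie in a linear code $\mathcal A$, the identity
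$$\langle u,G^n\rangle=\langle X^n*u,A^n\rangle+\langle u,B^n\rangle$$
shows that it suffices to send the checks of $B^n$ against $\mathcal U$ and of $A^n$ against $\mathcal A*\mathcal U$. For algebraic-geometry codes over a large field, this product has dimension about $(p+c)n$. The total is about $(2p+c)n$ symbols.

The next theorem gives a necessary condition for any substantial saving over (1). Define the *collision excess* of a code by
$$\delta(\mathcal C_n)=\frac1n\log\max_{a^n,b^n}\ Q^{\mathrm{wt}(a^n)}\Pr\{X_ia_i=b_i\text{ for all }i\},$$
where $a_i,b_i\in\mathbb F_q^m$ and the probability is over the message. It is nonnegative, and it is zero when $X^n$ is uniform on $\mathcal X^n$.

**Theorem 2.** Every sequence of channel codes satisfies
$$R_f(\mathcal C,D)\ge\theta L-\frac{\delta}{p}-\log\frac{4e}{p},\qquad\text{where }\delta=\liminf_{n\to\infty}\delta(\mathcal C_n).$$

A *relabeling* of a code applies an invertible $\mathbb F_q$-linear map $\pi_i:\mathcal X\to\mathcal X$ to the $i$-th symbol of every codeword. It preserves linearity, rate and error probability.

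**Corollary 1.** The following statements hold with probability one.

(a) If $cm>1$, codes with independent uniform codewords and rates tending to $C$ have $\delta=0$.

(b) If $cm>1$, linear codes with independent uniform generators and rates tending to $C$ have $\delta=0$.

(c) If any capacity-achieving sequence of linear codes is relabeled by independent uniform maps $\pi_i$, the result has $\delta\le4eLQ^{2-cm}$.

**Remark 1.** Theorem 2 also applies to $\mathcal C_n=\mathcal X^n$. Thus the Wyner–Ziv rate obtained by treating the codeword as i.i.d. uniform side information is at least $\theta L-\log(4e/p)$.

### C. The Whole Region for Scalar Inputs

**Theorem 3.** Let $m=1$, $0\le R\le C$ and $0\le D\le p$. Put
$$\Phi(R,D)=\left(p-D+\kappa\left[\frac RC-\frac Dp\right]^+\right)\log q .$$
Then
$$\Phi(R,D)-2\le R_f^*(R,D)\le\Phi(R,D)+4\gamma_q\log q .$$
In particular, the gap is bounded by a constant independent of $q,p,c,R$ and $D$.

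## III. EXAMPLES AND APPLICATIONS

### A. Two Cases in Which the Code Hardly Matters

Without a helper, the state in a slot with an erased echo is independent of all the sender's observations. Every code then has optimal distortion $p(1-1/Q)$.

Suppose instead that the helper knows the message. Given $M$, the sequence $G^n$ is i.i.d. uniform. Slepian–Wolf coding of $G^n$ on a fraction $\theta$ of the slots therefore achieves rate $p\theta L$. Conversely,
$$H(S^n|M,Z^n)=n(1+p)L,\qquad H(S^n|\hat S^n)\le n\big(1+(1+D)L\big)+o(n),$$
because a correct estimate leaves $Q$ possible states. So the rate is at least $p\theta L-1$, and all codes are within one bit of each other.

### B. A Numerical Example

Let $q=2^{16}$, $m=32$, $p=0.01$, $c=0.1$ and $D=0$, so that $L=512$. At capacity, the results above give the following helper rates in bits per slot.

| Code | Helper knows $M$ | Lower bound | Upper bound |
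|---|---|---|---|
| Any code | yes | 4.12 | 5.12 |
| Best code, and $\mathcal C^{\rm AG}$ | no | 61.4 | 69.5 |
| Random or random linear | no | 501.9 | 512 |
| $\mathcal C^{\rm AG}$ randomly relabeled | no | 501.9 | 512 |

### C. Relabeling Can Cost an Unbounded Factor

**Corollary 2.** For every $\Lambda>0$, some channel in the family has two capacity-achieving sequences of linear codes that are relabelings of each other and whose helper rates at $D=0$ differ by a factor of at least $\Lambda$.

*Proof.* Let $m\ge4$, let $p=c=3/m$, and let $q\ge(m+1)^2$ be a square. Theorem 1 gives $R_f(\mathcal C^{\rm AG},0)\le13L/m$. By Theorem 2 and Corollary 1(c), some relabeling needs at least
$$L-\frac{4emL}{3Q}-\log\frac{4em}{3},$$
which is $(1-o(1))L$ as $m\to\infty$. ∎

## IV. DIRECT PARTS OF THEOREMS 1 AND 3

### A. Codes with a Small Product

The following lemma is standard.

**Lemma 1.** Suppose that a curve of genus $g$ has $N+1$ rational points, and let $k,l\ge1$. There are linear codes $\mathcal A,\mathcal U\subseteq\mathbb F_q^N$ such that $\mathcal A$ projects surjectively onto every set of at most $k$ coordinates, $\mathcal U$ does so onto every set of at most $l$ coordinates, and
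$$\dim\mathcal U+\dim(\mathcal A*\mathcal U)\le2l+k+4g .$$

*Proof.* By the Riemann–Roch theorem [19], the space $\mathcal L(\Delta)$ of a divisor of degree at least $2g-1$ has dimension $\deg\Delta+1-g$. Call the points $P_0,\dots,P_N$. Let $\mathcal A$ and $\mathcal U$ be the evaluations at $P_1,\dots,P_N$ of $\mathcal L((k+2g-1)P_0)$ and $\mathcal L((l+2g-1)P_0)$.

Vanishing at $w\le k$ of these points lowers the dimension of the first space by exactly $w$. This proves surjectivity for $\mathcal A$, and the same argument applies to $\mathcal U$. Finally, $\dim\mathcal U\le l+g$, and all products come from $\mathcal L((k+l+4g-2)P_0)$, which has dimension $k+l+3g-1$. ∎

### B. Coding Scheme

Fix a small $\zeta>0$. Apply Lemma 1 with $k=\lceil cN\rceil$ and $l=\lceil(p+\zeta)N\rceil$ to a curve with $g/N\le\gamma_q+\zeta$. Take $N\ge1/\zeta$ so large that
$$\mathbb E\min\{\mathrm{Bin}(N,c),k\}\ge(c-\zeta)N,\qquad \Pr\{\mathrm{Bin}(N,p)>l\}\le\zeta. \tag{2}$$
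Split the $n$ slots into sub-blocks of length $N$, and send zero in the fewer than $N$ remaining slots.

*Codebook generation:* Let $\mathcal V$ be the space of input sequences in which, on each sub-block, each of the $m^2$ matrix entries runs through a word of $\mathcal A$. Draw $k_n=\lfloor m^2n(c-2\zeta)\rfloor$ generators independently and uniformly from $\mathcal V$.

*Encoding at the helper:* The helper serves a fraction $\theta$ of the sub-blocks, rounded up. On such a sub-block, let $A^{(j)},B^{(j)},G^{(j)},X^{(j,j')}\in\mathbb F_q^N$ be the sequences of individual entries. For each $j\in[1:m]$, the helper sends the inner products of $B^{(j)}$ with a basis of $\mathcal U$, and those of $A^{(j)}$ with a basis of $\mathcal A*\mathcal U$. Its rate is at most
$$\theta(2p+c+4\gamma_q+9\zeta)L+O(N/n).$$

*Decoding at the sender:* On a served sub-block, for every $u\in\mathcal U$, the sender can compute
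$$\langle u,G^{(j)}\rangle=\sum_{j'}\langle X^{(j,j')}*u,A^{(j')}\rangle+\langle u,B^{(j)}\rangle .$$
Suppose that at most $l$ echoes are erased. For each erased slot, some $u\in\mathcal U$ equals 1 there and 0 at the other erased slots. Hence all erased echoes are recovered.

*State estimation:* The sender outputs $(X_i,G_i)$ wherever it knows $G_i$. By (2), the distortion is at most $D+\zeta+O(N/n)$.

**Error analysis.** The receiver solves the linear equations given by the set $E$ of slots it receives. Given $E$, the solution fails to be unique with probability at most $q^{k_n-\dim\mathcal V_E}$. A sub-block with $w$ received slots contributes at least $m^2\min\{w,k\}$ to $\dim\mathcal V_E$. By (2) and the law of large numbers, the failure probability tends to zero. So it tends to zero for some fixed choice of generators.

Let $\zeta\to0$ sufficiently slowly with $n$. This gives a capacity-achieving sequence, independent of $D$, with helper rate at most $\theta(2p+c+4\gamma_q)L$. Together with (1), this proves the direct part of Theorem 1.

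### C. Time Sharing

For Theorem 3, put $\omega=[R/C-D/p]^+\le\theta$ and combine three achievable triples:

- $(C,(\mu+4\gamma_q)L,0)$ on a fraction $\omega$ of the slots;
- $(C,0,p)$ on a fraction $1-\theta$;
- $(0,pL,0)$ on a fraction $\theta-\omega$, using $X=0$ and Slepian–Wolf coding of $B^n$.

The message rate is at least $R$, the distortion is at most $D$, and the helper rate is at most $(p\theta+\kappa\omega+4\gamma_q)L$. ∎

## V. CONVERSE PROOFS

### A. Two Entropy Bounds

Fix a scheme with distortion $D_n$. Let $T$ be the set of slots whose echo arrives, and write the $i$-th estimate as $h_i(M,J,T,G_T)$. With $T_i=T\setminus\{i\}$, define
$$(\xi_i,\eta_i)=h_i(M,J,T_i,G_{T_i}).$$
This is the estimate that would be made if echo $i$ were erased. Put
$$\Gamma_i=\mathbb I\{\eta_i=\xi_iA_i+B_i\},\qquad \rho_i=\Gamma_i\,\frac{\mathrm{rank}(\xi_i-X_i)}{m}.$$
Let $\epsilon_i=\Pr\{\Gamma_i=0\}$, and let $\epsilon$ be the average of the $\epsilon_i$. The event $i\notin T$ is independent of $\Gamma_i$, so
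$$\epsilon\le D_n/p. \tag{3}$$

**Lemma 2.** Let $J'$ be a function of $S^n$ that determines $J$, a set $K\subseteq[1:n]$, and $S_K$. Define
$$\sigma=1-\frac{\mathbb E|K|}{n},\qquad \alpha=\frac1n\mathbb E\sum_{i\notin K}\rho_i,\qquad \beta=\frac1n\mathbb E\sum_{i\notin K}(\Gamma_i-\rho_i).$$
Then $\alpha+\beta\ge\sigma-\epsilon$, and
$$\frac1nH(G^n|M,J')\le(\sigma-p\beta)L+pH_b(\epsilon), \tag{4}$$
$$\frac1n\sum_iH(A_i|M,J',G^n)\le(\sigma-\alpha)L+H_b(\epsilon). \tag{5}$$

*Proof.* The first claim follows from the definitions. For $i\in K$, both $A_i$ and $G_i$ are determined by $(M,J')$. Whenever $\Gamma_i=1$, we have
$$(\xi_i-X_i)A_i=\eta_i-G_i. \tag{6}$$

Since $T$ is independent of $(M,S^n)$, revealing $G_T$ first gives
$$H(G^n|M,J')\le n(1-p)\sigma L+p\sum_iH(G_i|M,J',T_i,G_{T_i}).$$
In the $i$-th term, the conditioning determines $X_i,\xi_i$ and $\eta_i$. Reveal $\Gamma_i$, at a cost of at most $H_b(\epsilon_i)$. By (6), $G_i$ then has at most $Q^{1-\Gamma_i+\rho_i}$ possible values. Summing and using the concavity of $H_b$ gives (4).

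For (5), add $T$ to the conditioning, which changes nothing, and reveal $\Gamma_i$. By (6), $A_i$ then has at most $Q^{1-\rho_i}$ possible values. ∎

### B. Converse of Theorems 1 and 3

In this subsection, Lemma 2 is used with $J'=J$ and $K=\emptyset$, so that $\sigma=1$.

We need the area formula [15]. For random variables $V^n$ and $W$, and an independent Bernoulli($t_0$) subset $E$ of $[1:n]$,
$$H(V_E|W,E)=\sum_i\int_0^{t_0}H(V_i|W,E_{i,t},V_{E_{i,t}})\,dt, \tag{7}$$
where $E_{i,t}$ is a Bernoulli($t$) subset of $[1:n]\setminus\{i\}$. To prove it, give the indices independent uniform arrival times in $[0,1]$ and apply the chain rule in order of arrival.

Define the nonincreasing functions
$$\phi_i(t)=H(X_i|J,E_{i,t},X_{E_{i,t}}),$$
$$\psi(v)=\max\{\mathbb E[\dim\ker V]\log q:\ H(V)\ge v\},\qquad 0\le v\le mL,$$
where $V$ ranges over random matrices in $\mathcal X$. Since entropy is concave, so is $\psi$.

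The key step runs the estimator on a second codeword that was never sent.

**Lemma 3.** Let $F$ be a Bernoulli($s$) subset of $[1:n]\setminus\{i\}$, and let $t=[1-p-s]^+$. Then
$$H(A_i|M,J,G^n,F,A_F)\le H_b(\epsilon_i)+\epsilon_iL+\psi(\phi_i(t)).$$

*Proof.* The left side is nonincreasing in $s$, so we may assume $s\le1-p$. Put each $j\ne i$ independently in $F$, in a second set $E$, or in neither, with probabilities $s$, $t$ and $p$. Then $E\cup F$ is distributed as $T_i$.

Let $\Omega=(J,E,X_E)$. Given $(S^n,E,F,X_E)$, the message is uniform on those messages whose codeword under $J$ equals $X_E$ on $E$. This set depends only on $\Omega$. Draw $M'$ uniformly from it, using fresh randomness. Then:

- given $\Omega$, the three variables $M$, $M'$ and $(S^n,F)$ are mutually independent;
- $(M',S^n,E,F)$ has the same law as $(M,S^n,E,F)$.

Let $X'^n=f(M',J)$ and $G'_j=X'_jA_j+B_j$, and put
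$$(\xi',\eta')=h_i(M',J,E\cup F,G'_{E\cup F}).$$
By the second property, this is a wrong estimate of $S_i$ with probability $\epsilon_i$.

We have $G'_j=G_j+(X'_j-X_j)A_j$ and $X'_E=X_E$. Hence $(\xi',\eta')$ is a function of $(M,J,G^n,F,A_F)$ and $(E,M')$. The pair $(E,M')$ is independent of $S^n$ given $(M,J,F)$, so adding it to the conditioning leaves the entropy in the lemma unchanged.

Now reveal whether $(\xi',\eta')$ is correct. If it is, then $(\xi'-X_i)A_i=\eta'-G_i$. The entropy is therefore at most
$$H_b(\epsilon_i)+\epsilon_iL+\mathbb E[\dim\ker(\xi'-X_i)]\log q .$$
Finally, $\xi'$ is a function of $(M',S^n,E,F)$. By the first property, it is independent of $X_i$ given $\Omega$. Thus
$$H(\xi'-X_i)\ge H(X_i|\Omega,\xi')=\phi_i(t),$$
and the definition of $\psi$ completes the proof. ∎

From now on let $E$ be the Bernoulli($c$) set of slots seen by the receiver, and put $r=\frac1nH(X_E|J,E)$. Since $I(M;Y^n|S^n)\le nr$, Fano's inequality gives
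$$\liminf_{n\to\infty}r\ge R. \tag{8}$$
By (7), $\frac1n\sum_i\int_0^1\phi_i(cv)\,dv=r/c$.

Expand $H(A^n|M,J,G^n)$ by (7), with $t_0=1$ and integration variable $s$. We bound the integrand in two ranges.

- For $s<1-\kappa$, drop $(F,A_F)$ from the conditioning and use (5).
- For $s=1-\kappa v$ with $v\in[0,1]$, use Lemma 3. Here $t=[\kappa v-p]^+\le cv$, because $\kappa\le p+c$. Hence $\psi(\phi_i(t))\le\psi(\phi_i(cv))$.

Jensen's inequality now gives
$$\frac1nH(A^n|M,J,G^n)\le(1-\kappa)(1-\alpha)L+\kappa\big(\epsilon L+\psi(r/c)\big)+H_b(\epsilon). \tag{9}$$
Given $(M,J)$, the pair $(G^n,A^n)$ is equivalent to $S^n$. Therefore
$$\begin{aligned}
\frac1nH(J)&=2L-\frac1nH(G^n|M,J)-\frac1nH(A^n|M,J,G^n)\\
&\overset{(a)}\ge\big(p\beta+(1-\kappa)\alpha\big)L+\kappa\big((1-\epsilon)L-\psi(r/c)\big)-(1+p)H_b(\epsilon)\\
&\overset{(b)}\ge p(1-\epsilon)L+\kappa\big((1-\epsilon)L-\psi(r/c)\big)-(1+p)H_b(\epsilon),
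\end{aligned}$$
where $(a)$ uses (4) and (9), and $(b)$ uses $1-\kappa\ge p$ and $\alpha+\beta\ge1-\epsilon$. The same argument works with $\kappa$ replaced by 0. Hence
$$\frac1nH(J)\ge p(1-\epsilon)L+\kappa\big[(1-\epsilon)L-\psi(r/c)\big]^+-(1+p)H_b(\epsilon). \tag{10}$$

*Theorem 1.* For $R=C$, (8) forces $r/c\to mL$. By compactness, $\psi(r/c)\to\psi(mL)$. A uniform matrix $V$ has on average $(Q-1)/Q<1$ nonzero kernel vectors, and $q^j-1\ge j(q-1)$ for integers $j\ge0$. Thus
$$\psi(mL)\le\frac{\log q}{q-1}\le1 .$$
Now (3), (10) and $\kappa+1+p\le2$ give $R_f\ge\theta\mu L-2$. For $D=0$ we have $H_b(\epsilon)\to0$, which gives the sharper constant.

*Theorem 3.* For $m=1$, we have $H(V)\le1+\Pr\{V\ne0\}L$, and so $\psi(v)\le1+L-v$. The bracket in (10) is then at least $[r/c-\epsilon L]^+-1$. Using (3), (8) and $C=cL$, we obtain $R_f\ge\Phi(R,D)-2$. ∎

### C. Proof of Theorem 2

The next lemma is the density-restoring partition of [17]. We prove it in the form needed here.

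**Lemma 4.** For every $\tau\ge1$ there are $J'$ and $K$ as in Lemma 2 such that
$$\Pr\{S_I=s_I|J'\}\le\tau^{-|I|}\quad\text{for all } s_I \text{ and all } I \text{ disjoint from } K, \tag{11}$$
$$H(S^n|J)\le H(S^n|J')+\mathbb E|K|\log\tau+\log e. \tag{12}$$

*Proof.* Partition each set $f_1^{-1}(j)$ as follows. Let $\mathcal R$ be what remains of it. Choose a largest $K$ for which some set $\mathcal P=\{s^n\in\mathcal R:s_K=s^0_K\}$ has $|\mathcal P|\ge\tau^{-|K|}|\mathcal R|$. The empty set $K$ always qualifies. Remove $\mathcal P$ and repeat until nothing remains. Let $J'$ name the part containing $S^n$.

Given $J'$, the state is uniform on that part, so the maximality of $K$ gives (11).

For (12), list the $\nu$ elements of $f_1^{-1}(j)$ in order of removal. The $w$-th element from the end was removed when $|\mathcal R|\ge w$. So the average of $\log|\mathcal R|$ over the elements is at least $\frac1\nu\log\nu!\ge\log\nu-\log e$. Combine this with $\log|\mathcal P|\ge\log|\mathcal R|-|K|\log\tau$. ∎

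Take $\tau=Q/p$ and write $\delta_n=\delta(\mathcal C_n)$. Two state sequences that differ in exactly $w$ slots give the same $G^n$ with probability at most $2^{n\delta_n}Q^{-w}$ over the message. Indeed, equality is impossible if in some slot they differ only in $B_i$. Otherwise their $A$-parts differ in $w$ slots, and the definition of $\delta_n$ applies.

Fix a value of $J'$ and put $n'=n-|K|$. Draw two states independently from that part, and sum over the set $I$ of slots outside $K$ on which they agree. By (11), their echoes under a common random message coincide with probability at most
$$2^{n\delta_n}\sum_{I}\tau^{-|I|}Q^{-(n'-|I|)}=2^{n\delta_n}Q^{-n'}(1+p)^{n'} .$$
Entropy is at least the negative logarithm of the collision probability. Applying Jensen's inequality over $M$ and averaging over $J'$ gives
$$\frac1nH(G^n|M,J')\ge\sigma L-\delta_n-p\log e .$$
Comparison with (4) yields
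$$\beta L\le H_b(\epsilon)+\delta_n/p+\log e. \tag{13}$$
Adding (4) and (5) gives
$$\frac1nH(S^n|J')\le(2\sigma-\alpha-p\beta)L+(1+p)H_b(\epsilon).$$
Consequently,
$$\begin{aligned}
\frac1nH(J)&\overset{(a)}\ge(1-\sigma+\alpha+p\beta)L-(1+p)H_b(\epsilon)-\log\frac1p-\frac{\log e}{n}\\
&\overset{(b)}\ge(1-\epsilon)L-(1-p)\beta L-(1+p)H_b(\epsilon)-\log\frac1p-\frac{\log e}{n}\\
&\overset{(c)}\ge(1-\epsilon)L-\frac{\delta_n}{p}-2H_b(\epsilon)-\log\frac ep-\frac{\log e}{n},
\end{aligned}$$
where $(a)$ uses (12), $(b)$ uses $\alpha+\beta\ge\sigma-\epsilon$, and $(c)$ uses (13). The theorem follows from (3) and $H_b\le1$, along a subsequence on which $\delta_n\to\delta$. ∎

## VI. PROOF OF COROLLARY 1

All failure probabilities below are summable in $n$, so the Borel–Cantelli lemma gives the almost sure statements.

*(a) Random codes.* Let $R_n$ be the rate, and fix $(a^n,b^n)$ with $w=\mathrm{wt}(a^n)$. A uniform word satisfies all the equations $X_ia_i=b_i$ with probability $Q^{-w}$ or 0. By the Chernoff bound, more than a fraction $2Q^{-w}$ of the codewords satisfy them with probability at most $\exp(-2^{n(R_n-L)}/3)$. Since $R_n\to cmL>L$, a union bound over the $Q^{2n}$ pairs gives $\delta_n\le1/n$ for all large $n$.

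*(b) Random linear codes.* Let there be $k_n$ generators, so that $k_n/n\to cm^2$. Fix an integer $j>1/(cm-1)$. For $a^n$ of weight $w$, the map from the message to $(X_ia_i)_{i:a_i\ne0}$ is a uniform $mw\times k_n$ matrix. Its left kernel contains $j$ independent vectors with probability at most $q^{j(mw-k_n)}$. Summing over $a^n$ gives at most $q^{mn+j(mn-k_n)}$, which is exponentially small. Outside this event, every such matrix has rank greater than $mw-j$, and so $\delta_n\le(j\log q)/n$.

*(c) Relabeled codes.* Let $\mathcal C_n$ be the original code and $E$ a Bernoulli($c$) subset. Fano's inequality gives $\mathbb E\dim(\mathcal C_n)_E\ge cm^2n-o(n)$. For every $I$, we also have $\dim(\mathcal C_n)_E\le\dim(\mathcal C_n)_I+m^2|E\setminus I|$. Taking expectations gives, uniformly in $I$,
$$\dim(\mathcal C_n)_I\ge cm^2|I|-o(n). \tag{14}$$

Take duals with respect to the entrywise inner product. Call a word *simple* if each of its nonzero symbols is a rank-one matrix. There are at most $(en/w)^wQ^{2w}$ simple words of weight $w$.

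The adjoints of the maps $\pi_i$ send a fixed word with support $I$, where $|I|=w$, to a uniform word with the same support. By (14), the fixed word lies in the dual of the relabeled code with probability at most
$$\frac{q^{m^2w-\dim(\mathcal C_n)_I}}{(q^{m^2}-1)^w}\le2^{w+o(n)}Q^{-cmw}.$$
Put $w_0=4eQ^{2-cm}n$. For $w\ge w_0$, the expected number of simple dual words of weight $w$ is at most $2^{-w+o(n)}$. Hence, except with exponentially small probability, all simple dual words have weight below $w_0$.

Assume that this holds, and fix $a^n$. Write the dimension of the image of the relabeled code under $X^n\mapsto(X_ia_i)_i$ as $m\,\mathrm{wt}(a^n)-j$. Consider the sequences $u^n$, supported within the support of $a^n$, for which $\sum_iu_i^{\mathsf T}X_ia_i=0$ on the whole code. They form a space of dimension $j$.

Some member of this space equals 1 on an information set of $j$ scalar coordinates, so it has weight at least $j/m$. Then $(u_ia_i^{\mathsf T})_i$ is a simple dual word of that weight, which forces $j\le mw_0$. Since $(X_ia_i)_i$ is uniform on the image,
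$$Q^{\mathrm{wt}(a^n)}\Pr\{X_ia_i=b_i\text{ for all }i\}\le q^j\le Q^{w_0}$$
for all $b^n$. Thus $\delta_n\le4eLQ^{2-cm}$. ∎

## VII. CONCLUSION

With a helper that does not know the message, the rate, error probability and input distribution of a code do not determine its sensing performance. On bilinear erasure channels over large fields, codes with small componentwise products are nearly optimal. When $cm>1$, random and random linear codes are within $\log(4e/p)$ bits of the worst possible.

The results concern a specific finite-field family and distortion measure. We have not determined whether the genus term $4\gamma_q$ can be removed, or whether a similar separation occurs on binary or Gaussian channels.

## REFERENCES

[1] Y. Chen, H. Boche, T. J. Oechtering and M. Skoglund, "Integrated sensing and communication with distributed rate-limited helpers," arXiv:2502.09166, 2025.

[2] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

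[3] M. Kobayashi, G. Caire and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," *Proc. IEEE ISIT*, 2018.

[4] M. Ahmadipour, M. Kobayashi, M. Wigger and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, 2024.

[5] A. Rosenzweig, Y. Steinberg and S. Shamai, "On channels with partial channel state information at the transmitter," *IEEE Trans. Inf. Theory*, 2005.

[6] H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, 2011.

[7] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[8] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[9] D. Malak, "Structured codes for distributed matrix multiplication," arXiv:2501.00371.

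[10] R. Zamir, "Anti-structure problems," arXiv:1109.0414, 2011.

[11] H. Sun and S. A. Jafar, "On the capacity of computation broadcast," arXiv:1903.07597, 2019.

[12] R. Pellikaan, "On decoding by error location and dependent sets of error positions," *Discrete Math.*, 1992.

[13] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *Proc. CRYPTO*, 2006.

[14] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," arXiv:1501.06419, 2015.

[15] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[17] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *Proc. IEEE FOCS*, 2017.

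[18] Y. Shany and R. Zamir, "A lower bound on the average entropy of a function determined up to a diagonal linear map on $\mathbb F_q^n$," arXiv:1105.3793, 2011.

[19] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.
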